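# The heat equation with a localized sign feedback: absence of sliding, exact decay rates and boundary layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes the long-time behavior of the heat equation under the localized sign feedback of Calle, Guzmán and Parada. We assume that the control region is a smooth interior subdomain and that the gain strictly exceeds the bound on the disturbance. We prove that the sliding variable vanishes on a time interval only if the state does. Every solution either vanishes within a time proportional to its initial norm, or is asymptotic to $e^{-\nu t}\psi$ for an eigenpair $(\nu,\psi)$ of an explicit self-adjoint operator. The first eigenvalue is the exact decay rate on bounded sets of data. In the second case the control does not cancel the disturbance: averaged over unit time intervals, the supremum norm of their sum grows at least like $e^{\nu t}$. For disturbances with relatively compact translates, we identify this sum as a boundary layer of width of order $e^{-2\nu t}$. Finally, for the collocated sign feedback without disturbance, no nonzero solution vanishes in finite time.

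## 1. Introduction

Sign feedbacks are a standard way to reject a bounded disturbance that enters through the control channel. In finite dimensions the mechanism is well understood. The argument of the sign, called the sliding variable, reaches zero in finite time and stays there. From then on the control compensates the disturbance, and the state follows a reduced equation.

The same picture holds for several partial differential equations (PDEs). When the control acts on the whole domain, the unit feedback $-Dy/\|y\|$ brings the state to zero in finite time; see Orlov [11] and Labbadi, Roman and Chitour [10]. Balogoun, Marx and Plestan [2] obtain sliding with a scalar sliding variable. The paper [10] also treats controls acting through an orthogonal projection. Without a feedforward term, it requires a one-sided bound on the coupling with the uncontrolled part. This bound holds for modal projections. It fails for the restriction to a subdomain, because of the heat flux through the interface.

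For the heat equation controlled and disturbed on a subdomain $\omega$, Zheng and Li [15] proved asymptotic stabilization by estimating the disturbance. Calle, Guzmán and Parada [5] obtained arbitrarily large exponential rates by adding a sign term to the frequency Lyapunov feedback of Xiang [14]. Their design was extended to the Stokes and Navier–Stokes systems in [6]. Both [5] and [6] bound the state from above, and neither studies the sliding variable. This suggests the following question.

*Does the closed loop of [5] slide? If it does not, what do the state and the control do instead?*

We answer it when $\omega$ is a smooth interior subdomain and the gain $D$ strictly exceeds the disturbance bound. No nonzero state slides on a time interval. Nevertheless, a solution that does not vanish quickly is asymptotic to a single mode of the equation that a sliding motion would formally obey. This gives the exact decay rate of the feedback. Along such a solution the control does not approach $-d$. For integrable or periodic disturbances, among others, its norm tends to $D$ in the mean, and its surplus over the disturbance concentrates in a shrinking layer along $\partial\omega$. Even without a disturbance, the control is then unbounded pointwise, although it is bounded in $L^2$.

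Convergence to a single mode is classical for parabolic equations whose nonlinearity is small relative to the state; see Foias and Saut [7] and Ghidaglia [8]. Those results do not apply here, since the sign term and the disturbance remain of order one as the state tends to zero. Our main tool is a relative energy estimate, which shows that their combined effect is a constraint plus a quadratic error. We combine it with logarithmic convexity, as in Agmon and Nirenberg [1], and with an iteration over consecutive time intervals in the spirit of Simon [13]. The exponential shape of the layer is known for $-\Delta+g\chi_\omega$ with a large constant $g$; see Bruneau and Carbou [4]. Here the effective value of $g$ is selected by the solution and by the disturbance.

Section 2 states the problem and the results. Section 3 contains the relative energy estimate. Sections 4 and 5 describe the state and the control, respectively. Section 6 treats the collocated feedback, and Section 7 lists what remains open.

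## 2. Problem Statement

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with smooth boundary. Let $\omega$ be a nonempty open set with smooth boundary $\Gamma$ and $\overline\omega\subset\Omega$. Put $\mathcal O=\Omega\setminus\overline\omega$, and let $\mathbf n$ be the unit normal on $\Gamma$ pointing into $\mathcal O$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. A subscript $\omega$, $\mathcal O$ or $\Gamma$ indicates the $L^2$ space of that set. Functions on $\omega$ or $\mathcal O$ are extended by zero.

Let $\mathscr A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and let $\tau_1$ be its first eigenvalue. Given $\lambda>0$, let $P$ be the spectral projection of $\mathscr A$ on $(0,\lambda]$, and let $P^\perp=I-P$. Fix

$$\mu\ge1,\qquad 0\le\gamma\le\lambda\mu,\qquad D>0,\qquad \mathscr C=\mu P+P^\perp .$$

The closed-loop system is

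$$
\begin{cases}
y'+\mathscr Ay=u+d,\qquad y(0)=y_0\in L^2(\Omega),\\
u=-\gamma\chi_\omega Py-D\xi,\qquad \xi\in\operatorname{sign}(\sigma),\qquad \sigma=\chi_\omega\mathscr Cy .
\end{cases}\tag{P}
$$

Here $\operatorname{sign}(\sigma)=\sigma/\|\sigma\|$ if $\sigma\neq0$, and $\operatorname{sign}(0)$ is the closed unit ball of $L^2(\omega)$. We call $\sigma$ the sliding variable. The feedback of [5] corresponds to

$$\gamma=\lambda/C_\lambda,\qquad \mu=C_\lambda^{-2},\tag{2.1}$$

where $C_\lambda\in(0,1]$ satisfies the spectral inequality $\|Py\|_\omega^2\ge C_\lambda\|Py\|^2$ for all $y$.

The disturbance $d:(0,\infty)\to L^2(\omega)$ is measurable. We always assume (H1) below. Assumption (H2) is used only in Theorem 2.3(ii).

**(H1)** $\|d(t)\|\le D_0$ for almost every $t$, where $0\le D_0<D$ is fixed.

**(H2)** The translates $d(t+\cdot)$, $t\ge0$, form a relatively compact subset of $L^1(0,1;L^2(\omega))$.

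Assumption (H2) holds if $d$ is periodic, or integrable on $(0,\infty)$ as in [5].

As in [5], we use the equivalent inner product $(y,z)_\mu=(y,\mathscr Cz)$. The form

$$a(y,z)=(\nabla y,\nabla\mathscr Cz),\qquad a(y)=a(y,y),$$

is symmetric and defines an equivalent norm on $H^1_0(\Omega)$. Set

$$\Sigma=\{z:\chi_\omega\mathscr Cz=0\}=\mathscr C^{-1}L^2(\mathcal O),\qquad V=\Sigma\cap H^1_0(\Omega)=\mathscr C^{-1}H^1_0(\mathcal O).$$

The *reduced operator* $\mathscr L$ is the self-adjoint operator in $(\Sigma,(\cdot,\cdot)_\mu)$ associated with the form $a$ on $V$. It has compact resolvent. Its eigenvalues $0<\nu_1\le\nu_2\le\cdots$ are those of the problem

$$-\Delta\psi=\nu\psi\ \text{ in }\mathcal O,\qquad \psi+(\mu-1)P\psi=0\ \text{ in }\omega,\qquad \psi\in H^1_0(\Omega).$$

They do not depend on $\gamma$, $D$ or $d$. Our results are the following.

**Theorem 2.1.** *Assume (H1), and let $y$ solve (P).*

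*(i) If $\sigma$ vanishes on an open time interval, then $y$ vanishes on that interval.*

*(ii) There is $C_*>0$, independent of $y_0$ and $d$, such that exactly one of the following holds.*

- ***(I)*** *$y(t)=0$ for all $t\ge C_*\|y_0\|$.*
- ***(II)*** *$y(t)\ne0$ for all $t\geq 0$, and there are an eigenvalue $\nu$ of $\mathscr L$, an associated eigenfunction $\psi\neq0$ and $\beta>\nu$ such that*
$$\|y(t)-e^{-\nu t}\psi\|=O(e^{-\beta t})\quad\text{as }t\to\infty .$$

*(iii) If $y_*\in L^2(\Omega)$ is not identically zero in $\mathcal O$, then for all sufficiently small $\delta>0$ case (II) holds for $y_0=\delta y_*$ and every $d$ satisfying (H1). If $D_0>0$, case (I) occurs for some $y_0\ne0$ and some such $d$.*

**Theorem 2.2.** *Assume (H1).*

*(i) For every $M>0$ there is $C_M$, independent of $d$, such that $\|y(t)\|\le C_Me^{-\nu_1t}\|y_0\|$ for $t\geq0$ whenever $\|y_0\|\le M$.*

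*(ii) There is an open set of initial data, with $0$ in its closure, on which (II) holds with $\nu=\nu_1$ for every $d$ satisfying (H1).*

*(iii) For $\mu$ as in (2.1) and $\lambda\ge1$, we have $\lambda-K\le\nu_1\le\lambda+K\sqrt\lambda$, where $K$ depends only on $\Omega$ and $\omega$.*

**Remark 2.1.** The Lyapunov estimate in [5, Section 4] gives the rate $\lambda/2$. Under (H1), the exact rate on bounded sets is asymptotically twice as large. It is unchanged if the linear part of the feedback is removed.

In case (II), let $b=\partial_{\mathbf n}(\mathscr C\psi)$ on $\Gamma$, the derivative being taken from the side of $\mathcal O$. We shall see that $b$ is smooth and not identically zero. Extend it to a function in $C_c^\infty(\Omega)$ supported in a tubular neighborhood of $\Gamma$. With $\rho(x)=\operatorname{dist}(x,\Gamma)$, define

$$\varepsilon(t)=\frac{\|b\|_\Gamma^2\,e^{-2\nu t}}{2\,(D^2-\|d(t)\|^2)},\qquad U(t,x)=\frac{e^{-\nu t}}{\varepsilon(t)}\,b(x)\,e^{-\rho(x)/\varepsilon(t)},\quad x\in\omega .\tag{2.2}$$

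**Theorem 2.3.** *Assume (H1), and let $y$ be a solution of type (II).*

*(i) There are $c,C>0$ such that, for all large $t$ and $2\le p\le\infty$,*

$$\int_t^\infty\|\sigma\|\,ds\le Ce^{-4\nu t},\qquad \int_t^{t+1}\|u+d\|_{L^p(\omega)}\,ds\ge c\,e^{(1-2/p)\nu t}.$$

*(ii) If (H2) also holds, then*

$$\lim_{t\to\infty}\int_t^{t+1}\left(\|u+d+U\|^2+\big|\|u\|-D\big|+\Big|\frac{\|\sigma\|}{D\varepsilon^2}-1\Big|\right)ds=0 .$$

**Remark 2.2.** Take $d=0$ and $p=\infty$ in (i). The amplitude of the control then grows, on average, at least like $1/\|y(t)\|$.

The last result concerns the collocated feedback $u\in-D\operatorname{sign}(\chi_\omega y)$. This is also the feedback of [5] when $\lambda<\tau_1$.

**Theorem 2.4.** *Let $\mu=1$, $\gamma=0$ and $d=0$. Then (II) holds for every $y_0\ne0$. Thus no nonzero solution vanishes in finite time, and each is asymptotic to $e^{-\nu t}\psi$ for a Dirichlet eigenpair $(\nu,\psi)$ of $\mathcal O$.*

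No sign condition is imposed on $y_0$. If $\omega$ were all of $\Omega$, every solution would vanish by the time $\|y_0\|/D$.

## 3. Comparison with the Reduced Dynamics

In Sections 3 and 4, the constants $c,C>0$ depend only on $\Omega,\omega,\lambda,\mu,\gamma,D,D_0$. We write

$$\kappa=\frac{D-D_0}{2},\qquad r(t)=\|y(t)\|_\mu,\qquad E(t)=a(y(t))+\|\sigma(t)\| .$$

### 3.1. Well-posedness and dissipation

Well-posedness is proved in [5] for the parameters (2.1). We recall the regularity that we need.

For the inner product $(\cdot,\cdot)_\mu$, the operator $y\mapsto\mathscr Ay+D\operatorname{sign}(\chi_\omega\mathscr Cy)$ is the subdifferential of the convex, lower semicontinuous, densely defined functional $\frac12a(y)+D\|\chi_\omega\mathscr Cy\|$. Consider an evolution governed by such a subdifferential plus a Lipschitz map, with source in $L^2_{\rm loc}$. For every initial datum it has a unique continuous solution with $\sqrt t\,y'\in L^2_{\rm loc}$ [3, Theorem 3.6 and Proposition 3.12]. Hence (P) has a unique solution

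$$y\in C([0,\infty);L^2(\Omega))\cap H^1_{\rm loc}(0,\infty;L^2(\Omega))\cap L^2_{\rm loc}(0,\infty;D(\mathscr A)).$$

In particular, $E$ is continuous on $(0,\infty)$.

Since $\gamma\le\lambda\mu$, Young's inequality gives

$$\gamma(\chi_\omega Py,\mathscr Cy)=\gamma\mu\|Py\|_\omega^2+\gamma(Py,P^\perp y)_\omega\ge-\frac{\gamma}{4\mu}\|P^\perp y\|^2\ge-\frac14a(y).$$

Testing (P) with $\mathscr Cy$ therefore yields $\frac12(r^2)'+\frac34a(y)+2\kappa\|\sigma\|\le0$. Consequently,

$$(r^2)'\le-cE,\qquad \int_t^\infty E\,ds\le Cr(t)^2,\qquad r(t+s)\le e^{-3\tau_1s/4}\,r(t).\tag{3.1}$$

### 3.2. A Green formula

We use the trace inequality $\|\varphi\|_{\partial G}^2\le C\|\varphi\|_{L^2(G)}\|\varphi\|_{H^1(G)}$, valid on smooth bounded open sets $G$. For $G=\omega$ it gives

$$\|\varphi\|_\Gamma^2\le C\|\varphi\|_\omega\|\nabla\varphi\|,\qquad \varphi\in H^1_0(\Omega).\tag{3.2}$$

**Lemma 3.1.** *Let $z\in D(\mathscr L)$. Then $\mathscr Cz\in H^2(\mathcal O)$. Set $Bz=\partial_{\mathbf n}(\mathscr Cz)$, taken from $\mathcal O$, and $Rz=\chi_\omega(\mathscr Lz+(\mu-1)\mathscr APz)$. Then*

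$$\|Bz\|_\Gamma^4\le Ca(z)\|\mathscr Lz\|^2,\qquad \|Rz\|\le C\|\mathscr Lz\|,\tag{3.3}$$

$$(\nabla z,\nabla\varphi)=(\mathscr Lz,\varphi)-(Bz,\varphi)_\Gamma-(Rz,\varphi),\qquad\varphi\in H^1_0(\Omega).\tag{3.4}$$

*Proof.* Let $\phi=\mathscr Cz\in H^1_0(\mathcal O)$, so that $z=\phi-(\mu-1)Pz$. By the definition of $\mathscr L$, we have $(\nabla z,\nabla\varphi)=(\mathscr Lz,\varphi)$ for $\varphi\in H^1_0(\mathcal O)$. Thus

$$-\Delta\phi=\mathscr Lz+(\mu-1)\mathscr APz\quad\text{in }\mathcal O.\tag{3.5}$$

Elliptic regularity gives $\|\phi\|_{H^2(\mathcal O)}\le C\|\mathscr Lz\|$. The trace inequality for $\nabla\phi$ on $\mathcal O$ gives the first bound in (3.3), and the second is immediate. To obtain (3.4), write

$$(\nabla z,\nabla\varphi)=(\nabla\phi,\nabla\varphi)_{\mathcal O}-(\mu-1)(\mathscr APz,\varphi),$$

integrate by parts in $\mathcal O$, and use (3.5). ∎

Let $z(t)=e^{-(t-t_0)\mathscr L}z_0$ with $z_0\in V$. Then $a(z(t))$ is nonincreasing. The spectral theorem and (3.3) give

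$$\int_{t_0}^\infty\|\mathscr Lz\|^2dt\le Ca(z_0),\qquad \int_{t_0}^\infty\|Bz\|_\Gamma^4\,dt\le Ca(z_0)^2.\tag{3.6}$$

By (3.4), the difference $w=y-z$ satisfies

$$(w',\varphi)+(\nabla w,\nabla\varphi)=(u+d+Rz,\varphi)_\omega+(Bz,\varphi)_\Gamma,\qquad \varphi\in H^1_0(\Omega).\tag{3.7}$$

### 3.3. The relative energy estimate

**Proposition 3.1.** *Let $t_0\ge0$ satisfy $\gamma r(t_0)\le\kappa$. For every $z_0\in V$,*

$$\sup_{t\ge t_0}\|w\|_\mu^2+\int_{t_0}^\infty\big(a(w)+\|\sigma\|\big)dt\le C\big(\|w(t_0)\|_\mu^2+a(z_0)^2\big).$$

*Proof.* Take $\varphi=\mathscr Cw$ in (3.7). On $\omega$ this function equals $\sigma$. Since $\gamma\|y\|\le\kappa$ for $t\geq t_0$, we have $(u+d,\sigma)\le-\kappa\|\sigma\|$. By (3.2) and (3.3),

$$\frac12\frac{d}{dt}\|w\|_\mu^2+a(w)+\kappa\|\sigma\|\le C\|Bz\|_\Gamma\|\sigma\|^{1/2}a(w)^{1/4}+C\|\mathscr Lz\|\,\|\sigma\| .$$

By Young's inequality with exponents $4,2,4$, the first term on the right is at most $\frac12a(w)+\frac\kappa4\|\sigma\|+C\|Bz\|_\Gamma^4$. The second is at most $\frac\kappa4\|\sigma\|+C\|\mathscr Lz\|^2\|\sigma\|$, and $\|\sigma\|\le C\|w\|_\mu$.

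Let $m=\sup_{t\geq t_0}\|w\|_\mu$, which is finite. Integrating and using (3.6), we bound the left-hand side of the statement by

$$C\big(\|w(t_0)\|_\mu^2+a(z_0)^2+a(z_0)\,m\big).$$

The last term is absorbed by Young's inequality. ∎

Fix a linear extension operator $\mathscr X$ that is bounded from $L^2(\omega)$ to $L^2(\Omega)$ and from $H^1(\omega)$ to $H^1_0(\Omega)$. For $t_0>0$, put

$$z_0=y(t_0)-\mathscr C^{-1}\mathscr X\sigma(t_0).\tag{3.8}$$

Then $z_0\in V$, $a(z_0)\le CE(t_0)$ and $\|y(t_0)-z_0\|\le C\|\sigma(t_0)\|$. We call $z(t)=e^{-(t-t_0)\mathscr L}z_0$ the *reduced solution started at $t_0$*. If $\gamma r(t_0)\le\kappa$, Proposition 3.1 gives

$$\sup_{t\ge t_0}\|y-z\|_\mu^2+\int_{t_0}^\infty\big(a(y-z)+\|\sigma\|\big)dt\le CE(t_0)^2 .\tag{3.9}$$

Let $\Pi$ be the $\mu$-orthogonal projection onto $\Sigma$. Suppose that $t\ge1$ and $\gamma r(t-1)\le\kappa$. By (3.1), some $t_0\in(t-1,t)$ satisfies $E(t_0)\le Cr(t-1)^2$. The reduced solution started there satisfies $z(s)=e^{-(s-t)\mathscr L}\Pi z(t)$ for $s\geq t$. Hence (3.9) implies

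$$\|y(s)-e^{-(s-t)\mathscr L}\Pi y(t)\|_\mu\le Cr(t-1)^2,\qquad s\ge t.\tag{3.10}$$

## 4. Long-Time Behavior of the State

### 4.1. A criterion for non-extinction

Estimate (3.10) alone does not exclude superexponential decay. The next result excludes it as soon as the dissipation is small at a single instant.

**Proposition 4.1.** *There is $\delta_0>0$, independent of $y_0$ and $d$, with the following property. Suppose that, for some $t_0>0$,*

$$r(t_0)>0,\qquad \gamma r(t_0)\le\kappa,\qquad E(t_0)\le\delta_0\,r(t_0).\tag{4.1}$$

*Then there is $h>0$ such that $r(t+h)\ge r(t)/4$ for all $t\ge t_0$.*

*Proof.* By (3.1), $r$ decreases strictly while it is positive, and it tends to zero. Let $r_k=2^{-k}r(t_0)$, and let $t_k$ be the time at which $r(t_k)=r_k$. Put

$$h_k=t_{k+1}-t_k,\qquad \theta_k=r_k/h_k .$$

It suffices to show that $h:=\inf_k h_k>0$. Indeed, in that case $t_k\to\infty$, and $t\in[t_k,t_{k+1}]$ implies $t+h\le t_{k+2}$.

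*Step 1: $\theta_0\le C\delta_0$.* Let $z$ be the reduced solution started at $t_0$. If $\delta_0$ is small, (3.9) gives $\big|\|z(t)\|_\mu-r(t)\big|\le r_0/8$ for $t\geq t_0$. Therefore

$$\tfrac38r_0^2\le\|z(t_0)\|_\mu^2-\|z(t_1)\|_\mu^2\le2h_0\,a(z(t_0))\le Ch_0\delta_0r_0 .$$

*Step 2: there are $\theta_*,C_1>0$ such that*

$$\theta_k\le\theta_*\quad\Longrightarrow\quad h_{k+1}\ge\big(1-C_1\sqrt{\theta_k}\big)h_k.\tag{4.2}$$

Let $\delta=\sqrt{\theta_k}$ be small. By (3.1), there is $t_*\in(t_k,t_k+\delta h_k)$ with

$$E(t_*)\le \frac{Cr_k^2}{\delta h_k}=C\delta r_k .$$

Let $z$ be the reduced solution started at $t_*$. By (3.9), $\big|\|z(t)\|_\mu-r(t)\big|\le C\delta r_k$ for $t\ge t_*$. In particular $z\neq0$, and $F(t)=\log(\|z(t)\|_\mu/r_k)$ satisfies

$$F(t_*)\le C\delta,\qquad |F(t_{k+1})+\log2|\le C\delta,\qquad F(t_{k+2})\le-2\log2+C\delta .$$

Since $\mathscr L$ is self-adjoint, $F$ is convex. Thus

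$$\frac{\log2-C\delta}{h_{k+1}}\le\frac{F(t_{k+1})-F(t_{k+2})}{h_{k+1}}\le\frac{F(t_*)-F(t_{k+1})}{t_{k+1}-t_*}\le\frac{\log2+C\delta}{(1-\delta)h_k},$$

which proves (4.2).

*Step 3: iteration.* Decrease $\theta_*$ so that $C_1\sqrt{\theta_*}\le1/4$. By Step 1, we can choose $\delta_0$ so that $\theta_0\le\theta_*$. Induction with (4.2) gives $\theta_{k+1}\le\frac23\theta_k$ for all $k$. Hence $\sum_k\sqrt{\theta_k}<\infty$, and

$$\inf_k h_k\ge h_0\prod_{j\ge0}\big(1-C_1\sqrt{\theta_j}\big)>0 .\qquad∎$$

### 4.2. Proof of Theorem 2.1

*(i)* Suppose that $\sigma=0$ on an open interval $I$, and let $f=u+d$. The function $v=\mathscr Cy$ satisfies $v'+\mathscr Av=\mathscr Cf$ and vanishes on $I\times\omega$. Hence $\mathscr Cf=0$ on $I\times\omega$. Since $f$ is supported in $\omega$, this gives $(\mathscr Cf,f)=0$, so $f=0$ on $I$. Then $v$ solves the free heat equation on $I$ and is analytic in $x$. As $\Omega$ is connected, $v=0$ on $I$.

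*(ii)* Suppose first that no $t_0>0$ satisfies (4.1). Let $T_1\geq0$ be the first time at which $\gamma r\le\kappa$. By (3.1),

$$T_1\le C\log^+\!\big(\gamma r(0)/\kappa\big)\le Cr(0).$$

For $t>T_1$, as long as $r>0$, we have $E>\delta_0r$ and therefore $r'\le-c\delta_0$. This gives (I).

Suppose now that (4.1) holds at some time. By Proposition 4.1 and (3.1), $y$ never vanishes, and

$$\nu:=\sup\{\alpha: r(t)=O(e^{-\alpha t})\}\in(0,\infty).$$

Choose $\beta\in(\nu,2\nu)$ so that $(\nu,\beta]$ contains no eigenvalue of $\mathscr L$. With $S=e^{-\mathscr L}\Pi$, estimate (3.10) gives, for integer $k\to\infty$,

$$y(k+1)=Sy(k)+O(e^{-\beta k}).$$

Let $(\psi_j)$ be a $\mu$-orthonormal eigenbasis of $\mathscr L$. Let $Q$ be the $\mu$-orthogonal projection onto the span of the $\psi_j$ with $\nu_j\le\nu$. It commutes with $S$, and $S(I-Q)$ has norm less than $e^{-\beta}$. Hence $(I-Q)y(k)=O(e^{-\beta k})$.

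For $\nu_j\le\nu$, the sequence $e^{\nu_jk}(y(k),\psi_j)_\mu$ has increments $O(e^{(\nu_j-\beta)k})$. It therefore has a limit $c_j$, and

$$y(k)=\sum_{\nu_j\le\nu}c_je^{-\nu_jk}\psi_j+O(e^{-\beta k}).$$

By the definition of $\nu$, we have $c_j=0$ when $\nu_j<\nu$, and the $c_j$ are not all zero. Thus $\nu$ is an eigenvalue, and (II) holds at integer times with $\psi=\sum c_j\psi_j$. Estimate (3.10) extends it to all times.

*(iii)* Choose $\varphi\in C_c^\infty(\mathcal O)$ with $(y_*,\varphi)\neq0$, and let $y_0=\delta y_*$. Then

$$\Big|\frac d{dt}(y,\varphi)\Big|=|(y,\Delta\varphi)|\le\delta\|y_*\|_\mu\|\Delta\varphi\| .$$

Case (I) would imply $\delta|(y_*,\varphi)|\le C_*\delta^2\|y_*\|_\mu^2\|\Delta\varphi\|$, which fails for small $\delta$.

For the last assertion, take $\varphi\in C_c^\infty(\omega)$ with $P\varphi=0$ and $\|\varphi\|=D$. Then $y=(T-t)_+\varphi$ solves (P) with $d=(T-t)_+\mathscr A\varphi$. This disturbance satisfies (H1) if $T>0$ is small. ∎

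### 4.3. Proof of Theorem 2.2

*(i)* By (3.1), there is an integer $k_0\geq1$, depending only on $M$ and the fixed parameters, such that $\gamma r(k_0-1)\le\kappa$. For $k\ge k_0$, (3.10) gives

$$r(k+1)\le e^{-\nu_1}r(k)+Cr(k-1)^2 .$$

Hence $m_k=\max_{0\le j\le k}e^{\nu_1j}r(j)$ satisfies $m_{k+1}\le(1+Cr(k-1))\,m_k$. Since $m_{k_0}\le e^{\nu_1k_0}r(0)$ and $\sum_k r(k)\le CM$, we obtain $m_k\le C_Mr(0)$. The claim follows because $r$ is nonincreasing.

*(ii)* Let $\|y_0-\delta\psi_1\|_\mu<\delta^2$ with $\delta>0$ small. Proposition 3.1, with $t_0=0$ and $z_0=\delta\psi_1$, gives

$$e^{\nu_1}(y(1),\psi_1)_\mu=\delta+O(\delta^2).$$

By (3.10) and (i), the increments of $e^{\nu_1k}(y(k),\psi_1)_\mu$ are $O(\delta^2e^{-\nu_1k})$ for $k\geq1$. These bounds are uniform in $d$. The limit of the sequence is thus $\delta+O(\delta^2)\ne0$, which forces (II) with $\nu=\nu_1$. The union of these balls over small $\delta$ is the required open set.

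Part (iii) is proved in Appendix A. ∎

## 5. The Boundary Layer

Fix a solution of type (II). From now on, constants may depend on this solution. Throughout the section $t$ is large, $q=e^{-\nu t}$, and $s$ is the time variable.

The function $\phi=\mathscr C\psi$ is smooth on $\overline{\mathcal O}$, by (3.5) and elliptic regularity. Hence $b=B\psi$ is smooth.

Suppose that $b=0$. By (3.4), $\psi\in D(\mathscr A)$ and $f=(\mathscr A-\nu)\psi$ is supported in $\omega$. Since $\mathscr Cf=(\mathscr A-\nu)\phi$ vanishes in $\omega$, we get $(\mathscr Cf,f)=0$, so $f=0$. Then $\phi$ is an eigenfunction of $\mathscr A$ that vanishes in $\omega$, which is impossible. Thus $b\not\equiv0$.

**Lemma 5.1.** *For every large $t$ there is $t_*\in(t-1,t)$ with the following property. Let $z$ be the reduced solution started at $t_*$, and set $w=y-z$ and $\zeta(s)=z(s)-e^{-\nu s}\psi$. Then*

$$\|w(t_*)\|\le Cq^4,\qquad \sup_{s\geq t_*}\|w\|^2+\int_{t_*}^\infty\big(a(w)+\|\sigma\|\big)ds\le Cq^4,\tag{5.1}$$

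$$\int_{t_*}^\infty\|\mathscr L\zeta\|^2ds=o(q^2),\qquad\int_{t_*}^\infty\|B\zeta\|_\Gamma^4\,ds=o(q^4).\tag{5.2}$$

*Proof.* By (3.1), some $t'\in(t-3,t-2)$ satisfies $E(t')\le Cq^2$. Let $z_1$ be the reduced solution started at $t'$. By (3.9) and (II), $\|z_1(t')-e^{-\nu t'}\psi\|=o(q)$. Smoothing by the semigroup gives

$$a\big(z_1(s)-e^{-\nu s}\psi\big)=o(q^2)\quad\text{uniformly for } s\ge t-1 .$$

By (3.9) again, there is $t_*\in(t-1,t)$ at which $a(y-z_1)+\|\sigma\|\le Cq^4$. Then $E(t_*)\le Cq^2$, and (5.1) follows from (3.8) and (3.9).

On $\omega$ we have $\sigma=\mathscr C(y-z_1)$. Hence $\|\sigma(t_*)\|_{H^1(\omega)}\le Cq^2$, and (3.8) gives $a(w(t_*))\le Cq^4$. It follows that $a(\zeta(t_*))=o(q^2)$. Applying (3.6) to $\zeta$ gives (5.2). ∎

### 5.1. Proof of Theorem 2.3(i)

The bound on $\sigma$ is contained in (5.1). For the other bound, let $\delta=Lq^2$, where $L\ge1$ is fixed below. Define $\varphi=be^{-\rho/\delta}$ in $\omega$ and $\varphi=b$ in $\mathcal O$. Then $\varphi\in H^1_0(\Omega)$. For $\delta\le1$ and $1/p+1/p'=1$,

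$$\|\varphi\|\le C,\qquad\|\nabla\varphi\|\le C\delta^{-1/2},\qquad\|\varphi\|_{L^{p'}(\omega)}\le C\delta^{1/p'} .$$

Integrate (3.7) over $(t,t+1)$. By (5.1), the left-hand side is bounded in absolute value by $Cq^2+CqL^{-1/2}$. The term containing $Rz$ is $O(q\delta^{1/2})=o(q)$. By (5.2), the boundary term is at least $e^{-\nu}\|b\|_\Gamma^2\,q-o(q)$.

Fixing $L$ large, we obtain $\int_t^{t+1}|(u+d,\varphi)_\omega|\,ds\ge cq$. Hölder's inequality then gives

$$\int_t^{t+1}\|u+d\|_{L^p(\omega)}ds\ge cq^{1-2/p'}=c\,e^{(1-2/p)\nu t}.\qquad∎$$

### 5.2. Proof of Theorem 2.3(ii)

Fix $\eta\in(0,1)$ and let $I=(t_*,t+1)$. In this proof $c$ and $C$ do not depend on $\eta$, and the inequalities hold for $t\ge t(\eta)$. The symbols $O$ and $o$ may depend on $\eta$, and they are uniform in $s\in I$.

*Step 1: construction of a corrector.* By (H2), truncation and mollification, there is a finite family in $C_c^\infty((-1,1)\times\omega)$ with the following property. For each $t\geq1$, some member, translated to $(t-1,t+1)$ and denoted by $\tilde d$, satisfies

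$$\|\tilde d(s)\|\le D_0,\qquad\int_{t-1}^{t+1}\|d-\tilde d\|\,ds\le\eta^2 .$$

Define $\tilde\varepsilon$ and $\tilde U$ by (2.2), with $\tilde d$ in place of $d$. Then $cq^2\le\tilde\varepsilon\le Cq^2$ and $\tilde\varepsilon'=O(q^2)$. Integration in normal coordinates gives

$$\|\tilde U\|^2=\frac{e^{-2\nu s}}{2\tilde\varepsilon}\big(\|b\|_\Gamma^2+o(1)\big)=D^2-\|\tilde d\|^2+o(1),\qquad(\tilde U,\tilde d)=o(1).$$

Set

$$\ell=\tilde\varepsilon^{\,2}(\tilde d+\tilde U)\ \text{ in }\omega,\qquad \ell=\tilde\varepsilon\,e^{-\nu s}b\ \text{ in }\mathcal O,\qquad\tilde\xi=\frac{\chi_\omega\ell}{\|\ell\|_\omega}.$$

The two expressions for $\ell$ agree on $\Gamma$, so $\ell\in H^1_0(\Omega)$. They give $\|\ell\|+\|\ell'\|=O(q^3)$ and

$$\|\ell\|_\omega=(D+o(1))\,\tilde\varepsilon^{\,2},\qquad\|D\tilde\xi-\tilde d-\tilde U\|=o(1),\qquad(\tilde U,\tilde\xi)\ge c.\tag{5.3}$$

Consider the vector field $W=-e^{-\nu s}be^{-\rho/\tilde\varepsilon}\nabla\rho$ in $\omega$. It satisfies $W\cdot\mathbf n=e^{-\nu s}b$ on $\Gamma$, and

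$$\|W\|_\omega+\|\operatorname{div}W-\tilde U\|_\omega\le Cq^2,\qquad\|\nabla\ell-\chi_\omega W\|=O(q^3).$$

Integration by parts in $\omega$ and (3.2) yield, for $\varphi\in H^1_0(\Omega)$,

$$(\nabla\ell,\nabla\varphi)+(\tilde U,\varphi)=e^{-\nu s}(b,\varphi)_\Gamma+O(q^3)\|\nabla\varphi\|+O(q^2)\|\varphi\|_\omega,\tag{5.4}$$

$$|(\tilde U,\varphi)|\le Cq\|\varphi\|_\omega^{1/2}\|\nabla\varphi\|^{1/2}+Cq^2\|\nabla\varphi\| .\tag{5.5}$$

*Step 2: the corrected energy estimate.* Let $\bar w=w-\mathscr C^{-1}\ell$ and $X=\|\sigma-\ell\|_\omega$. Note that $\mathscr C\bar w=\sigma-\ell$ on $\omega$. By (5.1) and Step 1,

$$\|\bar w(t_*)\|=O(q^3),\qquad \sup_IX\le Cq^2,\qquad\int_I\big(X+a(\bar w)\big)ds\le Cq^4.\tag{5.6}$$

The difference $\mathscr C^{-1}\ell-\ell=(\mu^{-1}-1)P\ell$ is $O(q^3)$ in $H^1_0(\Omega)$. Subtract (5.4) from (3.7) and take $\varphi=\mathscr C\bar w$. With

$$J=(D\xi-d-\tilde U,\ \sigma-\ell)_\omega,$$

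we obtain

$$\frac12\frac d{ds}\|\bar w\|_\mu^2+a(\bar w)+J\le O(q^3)\,a(\bar w)^{1/2}+O(q)X+C\|\mathscr L\zeta\|X+C\|B\zeta\|_\Gamma X^{1/2}a(\bar w)^{1/4}.$$

The term $O(q)X$ includes the contributions of $\gamma\chi_\omega Py$ and $e^{-\nu s}R\psi$.

By (5.2), (5.6) and Hölder's inequality, the integrals over $I$ of the four terms on the right are, respectively,

$$O(q^5),\qquad O(q^5),\qquad o(q)\,q^3,\qquad o(q)\,q^2\,q .$$

Therefore

$$\int_I\big(a(\bar w)+J\big)ds\le o(q^4).\tag{5.7}$$

*Step 3: lower bounds for $J$.* Let $Z=\{s\in I:\|d-\tilde d\|>\eta\}$. Its measure is at most $\eta$.

On $Z$ we use $(D\xi-d,\sigma)\ge2\kappa\|\sigma\|$, the bound $\|\ell\|_\omega\le Cq^4$, and (5.5) with $\varphi=\mathscr C\bar w$. Young's inequality gives

$$J\ge\kappa\|\sigma\|-Cq^4-Cq^2a(\bar w)^{1/2}.$$

By (5.6), the last two terms contribute at most $C\eta^{1/2}q^4$ in absolute value to the integral over $Z$.

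On $I\setminus Z$, (5.3) gives

$$J\ge D(\xi-\tilde\xi,\sigma-\ell)_\omega-(\eta+o(1))X .$$

We have $\sigma=\|\sigma\|\xi$, $(\xi,\sigma)=\|\sigma\|$ and $\|\xi\|\le1=\|\tilde\xi\|$. Hence

$$(\xi-\tilde\xi,\sigma-\ell)_\omega=\big(1-(\xi,\tilde\xi)\big)\big(\|\sigma\|+\|\ell\|_\omega\big)\ge\tfrac12\|\xi-\tilde\xi\|^2\big(\|\sigma\|+\|\ell\|_\omega\big).$$

Insert these bounds into (5.7), and use $\|\xi-\tilde\xi\|\le2$ on $Z$. The result is

$$\int_I\Big(a(\bar w)+\|\xi-\tilde\xi\|^2\big(\|\sigma\|+q^4\big)\Big)ds\le C\eta^{1/2}q^4.\tag{5.8}$$

*Step 4: conclusion.* From (2.2),

$$|\varepsilon-\tilde\varepsilon|\le Cq^2\|d-\tilde d\|,\qquad\|U-\tilde U\|\le C\|d-\tilde d\|.\tag{5.9}$$

By (5.8), $\int_I\|u+D\tilde\xi\|^2ds\le C\eta^{1/2}$. Together with (5.3), (5.9) and $\|\tilde\xi\|=1$, this gives

$$\int_I\Big(\|u+d+U\|^2+\big|\|u\|-D\big|\Big)ds\le C\eta^{1/4}.$$

To estimate $\|\sigma\|$, take the inner product of $\tilde U$ with the identity

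$$\big(\|\sigma\|-\|\ell\|_\omega\big)\tilde\xi=(\sigma-\chi_\omega\ell)-\|\sigma\|(\xi-\tilde\xi).$$

By (5.5), (5.6) and (5.8), we have $\int_I|(\tilde U,\sigma-\ell)_\omega|\,ds\le C\eta^{1/8}q^4$. By (5.1), (5.8) and the Cauchy–Schwarz inequality, $\int_I\|\sigma\|\|\xi-\tilde\xi\|\,ds\le C\eta^{1/4}q^4$. Using (5.3) and (5.9), we conclude that

$$\int_I\big|\|\sigma\|-D\varepsilon^2\big|\,ds\le C\eta^{1/8}q^4 .$$

Since $\varepsilon^2\ge cq^4$ and $\eta$ is arbitrary, the proof is complete. ∎

## 6. The Collocated Feedback

We use the following estimate of Phung, Wang and Zhang [12]. Let $\mathcal B\subset\Omega$ be a ball. There are $C>0$ and $\theta\in(0,1)$, depending only on $\Omega$ and $\mathcal B$, with the following property. If $L>0$, $g\in L^\infty((0,L)\times\Omega)$, and $v_t-\Delta v+gv=0$ with homogeneous Dirichlet conditions, then

$$\|v(L)\|\le e^{C\left(1+1/L+L\|g\|_\infty+\|g\|_\infty^{2/3}\right)}\,\|v(L)\|_{L^2(\mathcal B)}^{\theta}\,\|v(0)\|^{1-\theta}.\tag{6.1}$$

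The potential in our equation is $D\chi_\omega/\|\sigma\|$. The point is to bound it near a hypothetical extinction time.

*Proof of Theorem 2.4.* Suppose that $y_0\ne0$ and that $y$ vanishes for the first time at $T>0$. By Proposition 4.1, $E>\delta_0r$ on $(0,T)$. Then (3.1) gives

$$r(t)\ge c(T-t),\qquad\|\nabla y(t)\|^2+\|\sigma(t)\|\ge c(T-t),\qquad0<t<T.\tag{6.2}$$

Choose $t_1\in(0,T)$ at which $y$ is differentiable in $L^2(\Omega)$. The equation is autonomous and the sign is monotone. Hence, for small $h>0$,

$$2\int_{t_1}^\infty\|\nabla y(t+h)-\nabla y(t)\|^2dt\le\|y(t_1+h)-y(t_1)\|^2\le Ch^2 .$$

Thus $y'\in L^2(t_1,\infty;H^1_0(\Omega))$, and

$$\|\nabla y(t)\|^2\le(T-t)\int_t^T\|\nabla y'\|^2ds=o(T-t)\quad\text{as }t\uparrow T.$$

By (6.2), $\|\sigma(t)\|\ge c(T-t)$ for $t<T$ close to $T$. For those times,

$$y_t-\Delta y+gy=0,\qquad 0\le g=\frac{D\chi_\omega}{\|\sigma(t)\|}\le\frac C{T-t}.\tag{6.3}$$

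Take a ball $\mathcal B$ with $\overline{\mathcal B}\subset\mathcal O$. The function $y$ solves the free heat equation in $(0,\infty)\times\mathcal O$ and vanishes for $t\ge T$. Interior Gevrey regularity [9, Section 11.4] gives

$$|\partial_t^ky|\le C^{k+1}(k!)^2\quad\text{on }[T/2,T]\times\mathcal B,\qquad k\ge0 .$$

All these derivatives vanish at $t=T$. By Taylor's formula, $|y(T-h)|\le C(Ckh)^k$ on $\mathcal B$ for every $k\geq1$. Choosing $k=\lfloor 1/(eCh)\rfloor$ gives

$$\|y(T-h)\|_{L^2(\mathcal B)}\le Ce^{-c/h}.$$

Apply (6.1) on the interval of length $L=h^{2/3}$ that ends at $T-h$. By (6.3), $\|g\|_\infty\le C/h$ there. Together with (6.2), this yields

$$ch\le\|y(T-h)\|\le C\exp\big(Ch^{-2/3}-c\theta/h\big),$$

which is false for small $h$. Hence case (I) is excluded. For $\mu=1$, the operator $\mathscr L$ is the Dirichlet Laplacian of $\mathcal O$, and Theorem 2.1 gives the result. ∎

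## 7. Concluding Remarks and Perspectives

For a smooth interior control region and a strict gain margin, the sign feedback of [5] rejects the disturbance without sliding. Along solutions that do not vanish, the constraint $\sigma=0$ holds on average up to the fourth power of the state. The reduced dynamics requires a heat source carried by $\partial\omega$, and the feedback approximates this source by a layer of growing amplitude. An actuator with a pointwise bound cannot produce such a control for all time.

Several questions are not settled here.

- Theorem 2.4 covers only the collocated feedback. For general $\mu$ and $\gamma$, the nonlocal term $\chi_\omega Py$ prevents the use of (6.1). We do not know whether a nonzero undisturbed solution can then vanish in finite time.
- Theorem 2.1(i) excludes sliding on intervals. It does not exclude zeros of $\sigma$ on a set of times with empty interior.
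- We have not treated the case $D_0=D$ or nonsmooth control regions, both of which are allowed in [5].

It would also be natural to seek the corresponding description for the fluid systems of [6], where the pressure makes the reduced problem more delicate.

## Appendix A. Proof of Theorem 2.2(iii)

Fix $\varphi\in C_c^\infty(\mathcal O)$ with $\|\varphi\|=1$.

*Lower bound.* Let $z\in V$ and $\phi=\mathscr Cz\in H^1_0(\mathcal O)$, normalized by $\|\phi\|=1$. The spectral inequality gives

$$\|P\phi\|^2=(\phi,P\phi)_{\mathcal O}\le(1-C_\lambda)^{1/2}\|P\phi\|,$$

so $\|P^\perp\phi\|^2\ge C_\lambda$. Hence

$$\|z\|_\mu^2=C_\lambda^2\|P\phi\|^2+\|P^\perp\phi\|^2\le(1+C_\lambda)\|P^\perp\phi\|^2,\qquad a(z)\ge\lambda\|P^\perp\phi\|^2 .$$

Therefore $\nu_1\ge\lambda/(1+C_\lambda)\ge\lambda-\lambda C_\lambda$. Taking $\phi=\varphi$ shows that $\lambda C_\lambda\le\lambda\|P^\perp\varphi\|^2\le\|\nabla\varphi\|^2$.

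*Upper bound.* Complex test functions may be used in the Rayleigh quotient. Let $\phi=\varphi e^{ikx_1}$. There is $K_0>0$, depending only on $\varphi$, such that

$$\|(\mathscr A-k^2)\phi\|\le K_0k,\qquad k\ge1 .$$

Take $k=\sqrt\lambda+2K_0$. Then $k^2-\lambda\ge2K_0k$, so $\|P\phi\|\le1/2$. The function $z=\mathscr C^{-1}\phi$ satisfies $\|z\|\le1$ and $\|z\|_\mu^2\ge3/4$. Moreover,

$$a(z)-k^2\|z\|_\mu^2=\big((\mathscr A-k^2)\phi,z\big)\le K_0k .$$

Thus $\nu_1\le k^2+\frac43K_0k\le\lambda+K\sqrt\lambda$. ∎

## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Communications on Pure and Applied Mathematics*, 20:207–229, 1967.

[2] I. Balogoun, S. Marx, and F. Plestan. Sliding mode control for a class of linear infinite-dimensional systems. *IEEE Transactions on Automatic Control*, 70(5), 2025.

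[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[4] V. Bruneau and G. Carbou. Spectral asymptotic in the large coupling limit. *Asymptotic Analysis*, 29:91–113, 2002.

[5] C. Calle, P. Guzmán, and H. Parada. Rapid stabilization of the heat equation with localized disturbance. Preprint, arXiv:2512.19160, 2025.

[6] C. Calle, P. Guzmán, H. Parada, and J. Prada. Rapid stabilization for Stokes and Navier–Stokes systems with localized disturbance. Preprint, arXiv:2610.31790, 2026.

[7] C. Foias and J.-C. Saut. Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds. *Indiana University Mathematics Journal*, 33:459–477, 1984.

[8] J.-M. Ghidaglia. Long time behaviour of solutions of abstract inequalities: applications to thermo-hydraulic and magnetohydrodynamic equations. *Journal of Differential Equations*, 61:268–294, 1986.

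[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[10] M. Labbadi, C. Roman, and Y. Chitour. On robust fixed-time stabilization of the Cauchy problem in Hilbert spaces. Preprint, arXiv:2601.08335, 2026.

[11] Y. Orlov. Discontinuous unit feedback control of uncertain infinite-dimensional systems. *IEEE Transactions on Automatic Control*, 45(5):834–843, 2000.

[12] K. D. Phung, L. Wang, and C. Zhang. Bang-bang property for time optimal control of semilinear heat equation. *Annales de l'Institut Henri Poincaré C, Analyse non linéaire*, 31(3):477–499, 2014.

[13] L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Annals of Mathematics*, 118:525–571, 1983.

[14] S. Xiang. Quantitative rapid and finite time stabilization of the heat equation. *ESAIM: Control, Optimisation and Calculus of Variations*, 30:40, 2024.

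[15] G. Zheng and J. Li. Stabilization for the multi-dimensional heat equation with disturbance on the controller. *Automatica*, 82, 2017.
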